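# Viscosity Splitting for Accretive Operators with Nonconvergent Contractions: Tracking and an Exact Convergence Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity forward-backward scheme for a common zero of two sums of accretive operators, with its contraction replaced by a sequence of mappings $f_n$ that need not converge. The space is uniformly convex with a uniformly Gâteaux differentiable norm. We assume that a common zero exists, that the forward steps are nonexpansive with step sizes bounded away from zero, and that the viscosity weights are nonsummable and negligible against the other weights. The $f_n$ are contractive on average, and their values at each solution are relatively compact on average. We prove that the iterates are relatively compact and track, in norm, a scheme that retracts exactly onto the solution set at every step. They converge strongly to a solution if and only if that solution satisfies a time-averaged variational inequality. Consequences include convergence under errors as large as the viscosity term, with directions in a compact set and vanishing weighted means, and a strong law for sampled contractions under a sharp moment condition. Compactness cannot be weakened to boundedness.

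## 1. Introduction

Let $E$ be a smooth real Banach space with normalized duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. An operator $M$ in $E$ is *accretive* if $\langle u-v,J(x-y)\rangle\ge0$ for $u\in Mx$ and $v\in My$. It is *$m$-accretive* if, in addition, its resolvents $J_{M,\rho}=(I+\rho M)^{-1}$, $\rho>0$, are defined on all of $E$. A mapping $A:C\to E$ is *$\lambda$-inverse-strongly accretive*, $\lambda>0$, if
$$\langle Ax-Ay,J(x-y)\rangle\ge\lambda\|Ax-Ay\|^2,\qquad x,y\in C.$$
We seek a point of
$$\Omega=(A_1+M_1)^{-1}(0)\cap(A_2+M_2)^{-1}(0).$$

With $T_i=J_{M_i,\rho_i}(I-\rho_iA_i)$ and a contraction $f$, the paper [1] considers the scheme
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\big(\delta_nT_1x_n+(1-\delta_n)T_2x_n\big),\tag{1.1}$$
where $\alpha_n+\beta_n+\gamma_n=1$. We read its hypotheses so that the scheme is well defined: the $M_i$ are $m$-accretive, and $f,T_1,T_2$ map $C$ into $C$.

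**Theorem A** ([1, Theorem 3.2]). *Let $E$ be uniformly convex and 2-uniformly smooth with constant $K$, and let $J$ be weakly sequentially continuous. Let $A_i$ be $\lambda_i$-inverse-strongly accretive, $0<\rho_i\le\lambda_i/K^2$ and $\Omega\neq\emptyset$. Suppose that $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\liminf\beta_n\le\limsup\beta_n<1$ and $\delta_n\to\delta\in(0,1)$. Then $x_n\to q=Qf(q)$, where $Q$ is the sunny nonexpansive retraction onto $\Omega$.*

The assumptions on the space and the weights are now well understood. Suzuki [2] treated one averaged mapping with no regularity of $\{\alpha_n\}$. López, Martín-Márquez, Wang and Xu [3] studied forward-backward methods in uniformly convex, $q$-uniformly smooth spaces. Aoyama and Toyoda [4, 5] proved Halpern-type theorems for resolvents and for strongly nonexpansive sequences in uniformly convex spaces with a uniformly Gâteaux differentiable norm. Combined with the reduction in [6], their work already removes the weak continuity of $J$ and the convergence of $\{\delta_n\}$ from Theorem A.

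Much less freedom has been allowed in the viscosity term, which selects the limit. In Hilbert spaces, Aoyama and Kimura [7] use contractions $f_n$ that agree on the solution set, and Duan and He [8] use contractions that converge uniformly on bounded sets. Additive errors are usually required to be absolutely summable, as in Xu [9], or to be $o(\alpha_n)$, as in Boikanyo and Moroşanu [10]. For recent quantitative work on inexact schemes, see Dumitru and Leuştean [11]. These conditions make the perturbation negligible in norm. They exclude a scheme that alternates between two anchors or draws its anchor at random.

In stochastic approximation, by contrast, the noise only has to cancel over windows of bounded total step size. This is the condition of Kushner and Clark [12], and Wang, Chong and Kulkarni [13] showed that it is necessary as well as sufficient for a class of such algorithms. That theory uses the fact that each step has length of order $\alpha_n$. In (1.1) the operators act with much larger weights, and a bounded sequence of approximate solutions need not approach $\Omega$ in norm. Example 3.6 shows that cancellation alone is indeed insufficient here.

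We replace $f$ by mappings $f_n$ that are contractive on average and whose values at each solution are relatively compact on average; see (F1) and (F2) below. Any sequence chosen from finitely many contractions qualifies. In the spaces of [4, 5], Theorem 3.3 shows that $\|x_n-p_n\|\to0$, where
$$p_{n+1}=Q\big(\alpha_nf_n(p_n)+(1-\alpha_n)p_n\big),\qquad p_0\in\Omega.\tag{1.2}$$
Thus the asymptotic behavior of $\{x_n\}$ depends on the operators only through $\Omega$, whether or not the sequence converges. The theorem also gives a necessary and sufficient condition for strong convergence in each individual problem. Theorem A follows by taking $f_n=f$. To our knowledge, both conclusions are new even in infinite-dimensional Hilbert spaces.

The main step is to prove relative compactness when no candidate limit is available. We do this by maximizing the asymptotic radius of the iterates over all free ultrafilters. The use of minimizers of an asymptotic distance goes back to Reich [14] and Takahashi and Ueda [15]. Working at indices where a distance is asymptotically largest is in the spirit of Maingé [16]. Our comparison of two trajectories follows the idea of Bénilan's uniqueness proof for integral solutions [17].

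## 2. Preliminaries

From now on, $E$ is uniformly convex, with modulus of convexity $\delta_E$, and its norm is uniformly Gâteaux differentiable. Then $x\mapsto\langle v,Jx\rangle$ is uniformly continuous on bounded sets for each $v\in E$, and
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle.\tag{2.1}$$
We write $F(G)$ for the fixed point set of $G$.

**Proposition 2.1** (see [14, 15, 18]). *Let $G:C\to C$ be nonexpansive with $F(G)\ne\emptyset$. Then $F(G)$ is closed and convex, and there is a sunny nonexpansive retraction $Q$ of $C$ onto $F(G)$. Here sunny means that $Q$ is constant on each segment $[Qx,x]$. The point $Qx$ is the unique $z\in F(G)$ such that*
$$\langle x-z,J(p-z)\rangle\le0\qquad\text{for all }p\in F(G).\tag{2.2}$$

**Lemma 2.2** (Bruck [19]). *A finite or countable convex combination, with positive coefficients, of nonexpansive self-mappings of $C$ that have a common fixed point is nonexpansive. Its fixed points are exactly the common fixed points.*

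**Lemma 2.3** (cf. Edelstein [20]). *Let $\{v_n\}\subset C$ be bounded, let $\mathcal U$ be an ultrafilter on $\mathbb N$, and put $\varphi(y)=\lim_{\mathcal U}\|v_n-y\|$. On every nonempty closed convex set, $\varphi$ has a unique minimizer, and all minimizing sequences converge to it. If $G:C\to C$ is nonexpansive and $\lim_{\mathcal U}\|v_n-Gv_n\|=0$, then the minimizer over $C$ lies in $F(G)$.*

*Proof.* If $R>\max\{\varphi(y),\varphi(z)\}$, then $\|y-z\|\le2R$ and
$$\varphi\big((y+z)/2\big)\le R\big(1-\delta_E(\|y-z\|/R)\big).$$
Hence minimizing sequences are Cauchy. The last assertion follows from $\varphi(Gy)\le\varphi(y)$ and uniqueness. ∎

**Lemma 2.4.** *Suppose that $\|v-p\|,\|w-p\|\le\|x-p\|\le R$, $\|x-v\|\ge\eta>0$ and $0\le\mu\le1/2$. Then*
$$\|\mu x+\mu v+(1-2\mu)w-p\|\le\|x-p\|-\mu\eta\,\delta_E(\eta/R).$$

*Proof.* We have $\|(x+v)/2-p\|\le\|x-p\|(1-\delta_E(\eta/R))$ and $\|x-p\|\ge\eta/2$. Now apply the triangle inequality. ∎

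**Lemma 2.5** (see [3]). *Let $M$ be $m$-accretive, $A:C\to E$ and $S_\rho=J_{M,\rho}(I-\rho A)$. Then $F(S_\rho)=(A+M)^{-1}(0)$, and $\|x-S_\rho x\|\le2\|x-S_{\rho'}x\|$ for $0<\rho\le\rho'$.*

*Proof.* The first statement follows from the definition of the resolvent. For fixed $x$, let $R_\rho$ be the resolvent of $z\mapsto Mz+Ax$, so that $S_\rho x=R_\rho x$. The resolvent identity
$$R_{\rho'}x=R_\rho\big((\rho/\rho')x+(1-\rho/\rho')R_{\rho'}x\big)$$
gives $\|R_\rho x-R_{\rho'}x\|\le\|x-R_{\rho'}x\|$. ∎

Fix $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For $l\le n$, the *mass* of the index interval $[l,n)$ is $s(l,n)=\sum_{j=l}^{n-1}\alpha_j$. The interval is a *window* if its mass is at most $1$. In estimates over windows, $o(1)$ denotes a quantity that tends to zero as $l\to\infty$, uniformly in $n$.

**Definition 2.6.** A real sequence $\{a_j\}$ is *at most $a$ on average*, written $a_j\preceq a$, if over all windows
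$$\sum_{j=l}^{n-1}\alpha_ja_j\le a\,s(l,n)+o(1).$$

Such relations can be added and multiplied by nonnegative constants. If $a_j\ge0$ and $a_j\preceq a$, then one-term windows show that $\alpha_ja_j\to0$.

**Lemma 2.7** (cf. [13]). *Let $v_j,v$ belong to a normed space, and let $m_{n+1}=(1-\alpha_n)m_n+\alpha_nv_n$. Then $m_n\to v$ if and only if $\big\|\sum_{j=l}^{n-1}\alpha_j(v_j-v)\big\|=o(1)$ over windows.*

*Proof.* We may take $v=0$. Necessity follows from
$$\sum_{j=l}^{n-1}\alpha_jv_j=m_n-m_l+\sum_{j=l}^{n-1}\alpha_jm_j.$$
Conversely, summation by parts writes $m_n-m_l\prod_{j=l}^{n-1}(1-\alpha_j)$ as a convex combination of the sums $\sum_{j=i}^{n-1}\alpha_jv_j$, $l\le i<n$. Therefore $\|m_n\|\le e^{-s(l,n)}\|m_l\|+o(1)$. Apply this on consecutive windows of mass at least $1/2$, and then inside each window. ∎

## 3. Main Results

We consider mappings $f_n:C\to C$ with the following two properties.

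- **(F1)** Each $f_n$ is $k_n$-Lipschitz, and $k_n\preceq k$ for some $k\in[0,1)$.
- **(F2)** For every $p\in\Omega$ and $\varepsilon>0$, there is a finite set $Z\subset C$ with $\operatorname{dist}(f_n(p),Z)\preceq\varepsilon$.

Both hold if the $f_n$ are $k$-contractions and $\{f_n(p):n\ge0\}$ is relatively compact for each $p\in\Omega$. They also allow some of the $f_n$ to be expansive and $\{f_n(p)\}$ to be unbounded.

The next two lemmas are stated so as to cover both (1.1) and (1.2). Let $G:C\to C$ be nonexpansive with $F(G)=\Omega\ne\emptyset$. We call mappings $W_n:C\to C$ *admissible* if the following conditions hold.

- **(W1)** $\|W_nx-p\|\le\|x-p\|$ for all $x\in C$ and $p\in\Omega$.
- **(W2)** For all $p\in\Omega$ and $R\ge\eta>0$, there are $b_n\ge0$ with $\alpha_n=o(b_n)$ such that $\|W_nx-p\|\le\|x-p\|-b_n$ whenever $x\in C$, $\|x-p\|\le R$ and $\max\{\|x-Gx\|,\|x-W_nx\|\}\ge\eta$.

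**Lemma 3.1.** *Let $\{W_n\}$ be admissible, let (F1) and (F2) hold, and let*
$$x_{n+1}=\alpha_nf_n(x_n)+(1-\alpha_n)W_nx_n,\qquad x_0\in C.\tag{3.1}$$
*Then $\{x_n\}$ is relatively compact and all its cluster points lie in $\Omega$. Moreover, there is $L>0$ such that over windows*
$$\|x_n-x_l\|\le L\,s(l,n)+o(1).\tag{3.2}$$

*Proof.* Put $\pi_j=1-\alpha_j+\alpha_jk_j$. For $p\in\Omega$, the vector $x_{j+1}-p$ is the sum of $\alpha_j(f_j(p)-p)$ and a vector of norm at most $\pi_j\|x_j-p\|$. By the triangle inequality and (2.1),
$$\|x_{j+1}-p\|\le\pi_j\|x_j-p\|+\alpha_j\|f_j(p)-p\|,\tag{3.3}$$
$$\|x_{j+1}-p\|^2\le\pi_j^2\|x_j-p\|^2+2\alpha_j\langle f_j(p)-p,J(x_{j+1}-p)\rangle.\tag{3.4}$$

*Step 1. Boundedness.* Fix $\bar p\in\Omega$. By (F2), $\|f_j(\bar p)-\bar p\|\preceq L_0$ for some $L_0$. By (F1), the product of the $\pi_j$ over a window is at most $\exp(-(1-k)s(l,n)+o(1))$. For large $l$, (3.3) therefore gives
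$$\|x_n-\bar p\|\le e^{-(1-k)s(l,n)+o(1)}\|x_l-\bar p\|+2(L_0+1).$$
Cut a tail of $\mathbb N$ into consecutive windows of mass at least $1/2$. The estimate bounds the iterates at their endpoints, and then inside them. Thus $\|x_n-\bar p\|\le R$ for some $R\ge1$.

Put $g_j=\|f_j(x_j)-W_jx_j\|$. Since $g_j\le(1+k_j)R+\|f_j(\bar p)-\bar p\|$, we have $g_j\preceq L$ for some $L>0$. Also
$$\|x_{j+1}-W_jx_j\|=\alpha_jg_j\to0.\tag{3.5}$$
It follows from (W1) that over windows, uniformly in $p\in\Omega$,
$$\|x_n-p\|\le\|x_l-p\|+L\,s(l,n)+o(1).\tag{3.6}$$

*Step 2. The residuals vanish outside a negligible set of indices.* Put
$$d_j=\max\{\|x_j-Gx_j\|,\|x_j-W_jx_j\|\}.$$
Fix $\eta\in(0,1]$, and take $b_j$ from (W2) for $\bar p,R,\eta$. By (W1), (W2) and (3.5), the sum of the $b_j$ over the indices of a window with $d_j\ge\eta$ is at most $R+L+o(1)$. Since $\alpha_j=o(b_j)$, the sum of the $\alpha_j$ over these indices is $o(1)$.

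Choose $l_1<l_2<\cdots$ with $s(l_i,l_{i+1})>1$ such that, for $\eta=1/i$, the last sum is at most $1/i$ in every window starting at or after $l_i$. Let
$$N_0=\bigcup_i\{j\in[l_i,l_{i+1}):d_j<1/i\}.$$
A window meets at most two of the intervals $[l_i,l_{i+1})$. Hence
$$\sum_{j\in[l,n)\setminus N_0}\alpha_j=o(1)\tag{3.7}$$
over windows. Along $N_0$ we have $\|x_j-Gx_j\|\to0$ and, by (3.5), $\|x_{j+1}-x_j\|\to0$.

*Step 3. An ultrafilter of maximal radius.* For a free ultrafilter $\mathcal V$ on $\mathbb N$, put
$$r(\mathcal V)=\min_{p\in\Omega}\ \lim_{\mathcal V}\|x_n-p\|.$$
This is an infimum of continuous functions on the compact space $\beta\mathbb N\setminus\mathbb N$ of free ultrafilters. It is therefore upper semicontinuous and attains its maximum $r$ at some $\mathcal U$. Let $c\in\Omega$ be the corresponding minimizer. We suppose that $r>0$ and derive a contradiction.

Let $0<h<\min\{1,r/L\}$, and let $l=l_h(n)$ be the least index with $s(l,n)\le h$. As $n\to\infty$, we have $l\to\infty$ and $s(l,n)\to h$. In this step and the next, limits along $\mathcal U$ are taken in $n$, with $h$ fixed.

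The image of $\mathcal U$ under $l_h$ is free. By the maximality of $r$, there is $c_h\in\Omega$ with
$$\lim_{\mathcal U}\|x_l-c_h\|\le r\le\lim_{\mathcal U}\|x_n-c_h\|.\tag{3.8}$$
By (3.6), uniformly for $l\le j\le n$ and $p\in\Omega$,
$$\|x_n-p\|-Lh-o(1)\le\|x_j-p\|\le\|x_l-p\|+Lh+o(1).\tag{3.9}$$
Consequently,
$$\lim_{\mathcal U}\ \max_{l\le j\le n}\big|\,\|x_j-c_h\|-r\,\big|\le Lh.\tag{3.10}$$
Taking $j=n$ and applying Lemma 2.3, we obtain $c_h\to c$ as $h\to0$.

By (3.7), the set $N_0\cap[l,n)$ is nonempty for large $n$. For $y\in C$, define
$$\Lambda_h(y)=\lim_{\mathcal U}\ \max_{j\in N_0\cap[l,n)}\langle y-c,J(x_{j+1}-c_h)\rangle.$$
We claim that
$$\limsup_{h\to0}\Lambda_h(y)\le0.\tag{3.11}$$

Let $j=j(n)$ attain the maximum, and put $\psi(z)=\lim_{\mathcal U}\|x_{j(n)}-z\|$. By Step 2 and Lemma 2.3, $\psi$ attains its minimum over $C$ at a point of $\Omega$. Hence (3.9) gives $\psi\ge r-Lh$ on all of $C$. On the other hand, (3.10) gives $\psi(c)\le r+Lh+\|c_h-c\|$.

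Define $t_h>0$ by
$$t_h^2=(r+Lh+\|c_h-c\|)^2-(r-Lh)^2.$$
Then $t_h\to0$, so $z_h=c+t_h(y-c)$ belongs to $C$ for small $h$. From (2.1),
$$2t_h\lim_{\mathcal U}\langle y-c,J(x_j-z_h)\rangle\le\psi(c)^2-\psi(z_h)^2\le t_h^2.$$
By Step 2,
$$\lim_{\mathcal U}\|(x_{j+1}-c_h)-(x_j-z_h)\|=\|z_h-c_h\|,$$
which tends to zero with $h$. Since $\langle y-c,J(\cdot)\rangle$ is uniformly continuous on bounded sets, (3.11) follows.

*Step 4. The maximal radius is zero.* Put $S=1+\sup_j\|x_j-c\|$, and take $h$ so small that $\|c_h-c\|\le1$. Given $\varepsilon>0$, choose a finite set $Z\subset C$ with $\operatorname{dist}(f_j(c),Z)\preceq\varepsilon$. Let $y_j\in Z$ be nearest to $f_j(c)$. Then
$$\begin{aligned}
\langle f_j(c_h)-c_h,J(x_{j+1}-c_h)\rangle\le{}&S(1+k_j)\|c_h-c\|+S\operatorname{dist}(f_j(c),Z)\\
&+\langle y_j-c,J(x_{j+1}-c_h)\rangle.
\end{aligned}$$
The last term is bounded. By (3.7), the indices outside $N_0$ contribute $o(1)$ to its weighted sum over a window.

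We also have $\pi_j^2-1=2\alpha_j(k_j-1)+\alpha_j^2(k_j-1)^2$. The quadratic terms sum to $o(1)$ over windows, because $\alpha_j(1+k_j)\to0$ and $1+k_j\preceq2$.

Now sum (3.4) over $[l,n)$ with $p=c_h$, take the limit along $\mathcal U$, and divide by $2h$. By (3.8), (3.10) and (F1),
$$0\le k(r+Lh)^2-(r-Lh)^2+2S\|c_h-c\|+S\varepsilon+\max_{y\in Z}\max\{\Lambda_h(y),0\}.$$
Letting $h\to0$ and using (3.11), we get $(1-k)r^2\le S\varepsilon$. Since $\varepsilon$ is arbitrary, this contradicts $r>0$.

Thus $\{x_n\}$ converges to a point of $\Omega$ along every free ultrafilter. Equivalently, every subsequence has a further subsequence converging to a point of $\Omega$. In particular, $\operatorname{dist}(x_n,\Omega)\to0$. Taking $p$ in (3.6) to be the point of $\Omega$ nearest to $x_l$ gives (3.2). ∎

**Lemma 3.2.** *In the setting of Lemma 3.1, let $q,p\in\Omega$ and $\varepsilon>0$. There is $\tau>0$ such that*
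$$\|x_n-p'\|^2-\|x_l-p'\|^2\le2\sum_{j=l}^{n-1}\alpha_j\langle f_j(q)-q,J(q-p)\rangle+\varepsilon\,s(l,n)+o(1)\tag{3.12}$$
*for all $p'\in\Omega$ with $\|p'-p\|\le\tau$ and all windows with $\max_{l\le j\le n}\|x_j-q\|\le\tau$.*

*Proof.* By (2.1) and (W1),
$$\|x_{j+1}-p'\|^2-\|x_j-p'\|^2\le2\alpha_j\langle f_j(x_j)-W_jx_j,J(x_{j+1}-p')\rangle.$$
Let $\tau\le1$ and $S=\|q-p\|+2$. Choose a finite set $Z$ with $\operatorname{dist}(f_j(q),Z)\preceq\varepsilon/(8S)$. The pairing above exceeds $\langle f_j(q)-q,J(q-p)\rangle$ by at most
$$S(1+k_j)\tau+2S\operatorname{dist}(f_j(q),Z)+\max_{y\in Z}\sup_{\|w\|\le2\tau}\big|\langle y-q,J(q-p+w)-J(q-p)\rangle\big|.$$
For small $\tau$, this quantity is at most $\varepsilon/2$ on average. Summing over the window gives (3.12). ∎

We can now prove the main theorem.

**Theorem 3.3.** *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm, and let $C\subset E$ be closed and convex. For $i=1,2$, let $A_i:C\to E$, let $M_i$ be $m$-accretive, and suppose that $\Omega\ne\emptyset$. Let $\rho_{i,n}$ be step sizes such that $\rho_i=\inf_n\rho_{i,n}>0$ and each $I-\rho_{i,n}A_i$ is nonexpansive. Assume that*
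$$T_{i,n}=J_{M_i,\rho_{i,n}}(I-\rho_{i,n}A_i)\quad\text{and}\quad T_i=J_{M_i,\rho_i}(I-\rho_iA_i)$$
*map $C$ into $C$, as they do when $D(M_i)\subset C$. Let $f_n:C\to C$ satisfy (F1) and (F2). For $x_0\in C$, define*
$$\begin{aligned}
y_n&=\delta_nT_{1,n}x_n+(1-\delta_n)T_{2,n}x_n,\\
x_{n+1}&=\alpha_nf_n(x_n)+\beta_nx_n+\gamma_ny_n,
\end{aligned}\tag{3.13}$$
*where the weights lie in $(0,1)$ and satisfy*

- **(D1)** $\alpha_n+\beta_n+\gamma_n=1$ *and* $\sum\alpha_n=\infty$;
- **(D2)** $\alpha_n=o(\mu_n)$, *where* $\mu_n=\min\{\beta_n,\gamma_n\delta_n,\gamma_n(1-\delta_n)\}$.

*Let $Q$ be the sunny nonexpansive retraction of $C$ onto $\Omega$. Then:*

**(a)** *The sequence $\{x_n\}$ is relatively compact and all its cluster points lie in $\Omega$.*

**(b)** *We have $\|x_n-p_n\|\to0$ for every sequence $\{p_n\}$ given by (1.2).*

**(c)** *For $q\in\Omega$, we have $x_n\to q$ in norm if and only if*
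$$\langle f_n(q)-q,J(p-q)\rangle\preceq0\qquad\text{for every }p\in\Omega.\tag{3.14}$$

*Proof.* Note that (D2) implies $\alpha_n\to0$.

*Step 1. Both schemes are admissible.* The mapping $I-\rho_iA_i$ is a convex combination of $I$ and $I-\rho_{i,0}A_i$, so it is nonexpansive. By Lemmas 2.2 and 2.5, $G=(T_1+T_2)/2$ is nonexpansive and $F(G)=\Omega$. In particular, $Q$ exists.

Scheme (3.13) has the form (3.1) with
$$W_n=\frac{\beta_nI+\gamma_n\delta_nT_{1,n}+\gamma_n(1-\delta_n)T_{2,n}}{1-\alpha_n}.$$
Condition (W1) is clear. By Lemma 2.5,
$$\max\{\|x-Gx\|,\|x-W_nx\|\}\le2\max_i\|x-T_{i,n}x\|.$$
Each of the three coefficients in $W_n$ is at least $\mu_n$. Lemma 2.4 therefore gives (W2) with $b_n=\frac12\mu_n\eta\,\delta_E(\eta/(2R))$. Now (a) follows from Lemma 3.1.

Next put $z_0=p_0$ and $z_{n+1}=\alpha_nf_n(p_n)+(1-\alpha_n)p_n$, so that $p_n=Qz_n$. This is (3.1) with $W_n=Q$ and with $f_n\circ Q$ in place of $f_n$. The mappings $f_n\circ Q$ satisfy (F1) and (F2) and agree with $f_n$ on $\Omega$. Since $Q$ is sunny and $G$ fixes $Qx$,
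$$\|Qx-p\|\le\|(x+Qx)/2-p\|\quad(p\in\Omega),\qquad\|x-Gx\|\le2\|x-Qx\|.$$
Lemma 2.4 gives (W2) with a positive constant $b_n$. Thus Lemmas 3.1 and 3.2 also apply to $\{z_n\}$, and
$$\|z_n-p_n\|\le2\operatorname{dist}(z_n,\Omega)\to0.$$
We use one constant $L$ in (3.2) for both sequences, and we keep the notation $l=l_h(n)$.

*Step 2. Proof of (b).* Let $D=\limsup\|x_n-z_n\|$. Pass to a subsequence along which $x_n\to a\in\Omega$ and $z_n\to b\in\Omega$, with $\|a-b\|=D$.

Given $\varepsilon>0$, choose one $\tau$ for which Lemma 3.2 holds both for $\{x_n\}$ with $(q,p)=(a,b)$ and for $\{z_n\}$ with $(q,p)=(b,a)$. Fix $0<h<\min\{1,\tau/L\}$. By (3.2), for large $n$ in the subsequence and all $j\in[l,n]$,
$$\|x_j-a\|\le\tau,\qquad\|z_j-b\|\le\tau.$$
Along a further subsequence, $x_l\to a'\in\Omega$ and $z_l\to b'\in\Omega$. Then $\|a'-b'\|\le D$ and $\|b'-b\|\le\tau$.

Apply (3.12) to $\{x_n\}$ with $p'=b'$ and to $\{z_n\}$ with $p'=a$, and add the two inequalities. The left side tends to
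$$\|a-b'\|^2-\|a'-b'\|^2+\|b-a\|^2-\|b'-a\|^2=D^2-\|a'-b'\|^2\ge0.$$
On the right side, the two pairings add up to
$$\langle f_j(a)-f_j(b)-(a-b),J(a-b)\rangle\le(k_j-1)D^2.$$
By (F1), $0\le-2h(1-k)D^2+2h\varepsilon$. Since $\varepsilon$ is arbitrary, $D=0$, which proves (b).

*Step 3. Condition (3.14) is sufficient.* Let $D=\limsup\|x_n-q\|$, and take a subsequence with $x_n\to a\in\Omega$ and $\|a-q\|=D$. Given $\varepsilon>0$, apply Lemma 3.2 at the point $a$, with $p=p'=q$, and choose $h$ as in Step 2. Along the subsequence, the left side of (3.12) has nonnegative lower limit. By (F1) and (3.14),
$$\langle f_j(a)-a,J(a-q)\rangle\le(k_j-1)D^2+\langle f_j(q)-q,J(a-q)\rangle\preceq-(1-k)D^2.$$
Hence $0\le-2h(1-k)D^2+h\varepsilon$, and so $D=0$.

*Step 4. Condition (3.14) is necessary.* Suppose that $x_n\to q$, and let $p\in\Omega$ and $\varepsilon>0$. Lemma 3.2 applies with $p'=p$ to all windows that start late enough, and the left side of (3.12) is $o(1)$. Thus
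$$2\sum_{j=l}^{n-1}\alpha_j\langle f_j(q)-q,J(p-q)\rangle\le\varepsilon+o(1).$$
Since $\varepsilon$ is arbitrary, (3.14) follows. ∎

In a 2-uniformly smooth space, $I-\rho A$ is nonexpansive if $A$ is $\lambda$-inverse-strongly accretive and $0<\rho\le\lambda/K^2$ [1, Lemma 2.8]. The weights of Theorem A satisfy $\liminf\mu_n>0$. For $f_n=f$, condition (3.14) says that $q=Qf(q)$, by (2.2). Theorem 3.3 therefore contains Theorem A.

**Corollary 3.4.** *In Theorem 3.3, suppose that for each $p\in\Omega$ the weighted means*
$$m_{n+1}(p)=(1-\alpha_n)m_n(p)+\alpha_nf_n(p),\qquad m_0(p)\in C,$$
*converge weakly to a point $\bar f(p)$. Then $\{x_n\}$ converges strongly to the unique $q\in\Omega$ with $q=Q\bar f(q)$.*

*Proof.* We have $\bar f(p)\in C$. Lemma 2.7 gives $\langle f_n(p)-\bar f(p),x^*\rangle\preceq0$ for every $x^*\in E^*$. Together with (F1), this shows that $\bar f$ is $k$-Lipschitz on $\Omega$. Hence $Q\bar f$ has a unique fixed point $q$. For $p\in\Omega$,
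$$\langle f_n(q)-q,J(p-q)\rangle\preceq\langle\bar f(q)-q,J(p-q)\rangle\le0,$$
and Theorem 3.3(c) applies. ∎

For $\alpha_n=1/(n+2)$, the additional hypothesis is just weak Cesàro convergence of $\{f_n(p)\}$.

**Corollary 3.5.** *Let the space, operators and weights be as in Theorem 3.3, with $C=E$. Let $f$ be a contraction, let $q=Qf(q)$, and let*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_ny_n+e_n,\qquad e_n=\alpha_n\xi_n+e_n',$$
*where $\{\xi_n\}$ is relatively compact and $\sum\|e_n'\|<\infty$. If the linear recursion*
$$w_{n+1}=(1-\alpha_n)w_n+e_n,\qquad w_0=0,$$
*tends to zero, then $x_n\to q$. This holds in particular if $\sum e_n$ converges, even conditionally. If $q$ is an interior point of $\Omega$, the condition $w_n\to0$ is also necessary.*

*Proof.* The mappings $f_n=f+e_n/\alpha_n$ satisfy (F1) and (F2). With $m_0(p)=f(p)$, their means are $f(p)+w_n$. Corollary 3.4 gives sufficiency, and Lemma 2.7 covers a convergent series $\sum e_n$.

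Suppose that $q$ is interior and $x_n\to q$. Then $f(q)=q$ by (2.2), and by reflexivity the functionals $J(p-q)$, $p\in\Omega$, fill a neighborhood of zero in $E^*$. By (3.14), the window sums of $\alpha_j\xi_j$ tend weakly to zero. They lie in a fixed compact set, so they tend to zero in norm. Lemma 2.7 gives $w_n\to0$. ∎

The next two examples show that cancellation of the errors is not enough by itself. In both, $C=E$ is a Hilbert space, and we take
$$\alpha_n=\frac1{n+2},\qquad\beta_n=\gamma_n=\frac{1-\alpha_n}2,\qquad\delta_n=\frac12.$$
We also take $M_i=0$, $\rho_{i,n}=1$ and $A_i=I-T$ with $T$ nonexpansive. Then $A_i$ is $\frac12$-inverse-strongly monotone and $W_n=W=(I+T)/2$.

**Example 3.6** (boundedness cannot replace (F2)). Let $T$ be the right shift on $\ell^2$, so that $\Omega=\{0\}$. Let $a_0$ be the first unit vector, and put $a_n=W^na_0$ and $v_n=a_n/\|a_n\|$. The entries of $a_n$ are $2^{-n}\binom ni$, so
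$$\|a_n\|^2=4^{-n}\binom{2n}n\sim(\pi n)^{-1/2}.$$
Take $x_0=v_0$ and $f_n\equiv v_{n+1}$. Since $\sum_j2^{-j}\binom ji=2$, the means $m_n=\frac1{n+1}\sum_{j\le n}v_j$ satisfy
$$\|m_n\|^2\le\|m_n\|_1\|m_n\|_\infty=O(n^{1/4})\,O(n^{-3/4})\to0.$$
However, induction gives $(n+1)x_n=\sum_{j\le n}W^{n-j}v_j=a_n\sum_{j\le n}\|a_j\|^{-1}$. Hence $\|x_n\|\to4/5$. The anchors are unit vectors whose means tend to zero in norm, yet (a), (b) and (c) all fail.

**Example 3.7** (larger errors). On $\mathbb R^2$, let $Tx=(\|x\|,0)$, $f=0$, $x_0=0$ and $e_n=(0,(-1)^n\sqrt{\alpha_n})$. Then $q=0$ and $\sum e_n$ converges. Writing $x_n=(a_n,b_n)$, we have $a_n\ge0$ and
$$a_{n+1}^2\ge(1-\alpha_n)^2\big(a_n^2+b_n^2/4\big),\qquad b_n^2+b_{n+1}^2\ge\alpha_n/2.$$
If $x_n\to0$, the first inequality makes the window sums of $b_j^2$ tend to zero, contradicting the second. So Corollary 3.5 does not extend to arbitrary conditionally summable errors.

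## 4. Applications

### 4.1. Application to Convex Feasibility Problems

**Theorem 4.1.** *Let $E$ and $C$ be as in Theorem 3.3. For $i$ in a finite or countable set, let $M_i$ be $m$-accretive, let $\rho_i>0$, and let $I-\rho_iA_i:C\to E$ be nonexpansive. Suppose that $T_i=J_{M_i,\rho_i}(I-\rho_iA_i)$ maps $C$ into $C$ and that $\Omega=\bigcap_i(A_i+M_i)^{-1}(0)\neq\emptyset$. In (3.13), take*
$$y_n=\sum_i\delta_{i,n}T_ix_n,\qquad\delta_{i,n}\ge0,\quad\sum_i\delta_{i,n}=1.$$
*Assume (F1), (F2), (D1), and $\alpha_n=o(\min\{\beta_n,\gamma_n\delta_{i,n}\})$ for each $i$. Then conclusions (a)–(c) of Theorem 3.3 hold.*

*Proof.* Let $G$ be a fixed convex combination of all the $T_i$ with positive coefficients. Only (W2) needs a new argument. Let $\|x-p\|\le R$.

If $\|x-Gx\|\ge\eta$, then $\|x-T_ix\|\ge\eta/2$ for some $i$ in a finite set that depends only on $R$ and $\eta$, because $\|x-T_ix\|\le2R$ for every $i$. Apply Lemma 2.4 with $v=T_ix$ and $\mu=\min\{\beta_n,\gamma_n\delta_{i,n}\}$.

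If $\|x-W_nx\|\ge\eta$, apply Lemma 2.4 with $v=\sum_i\delta_{i,n}T_ix$ and $\mu=\min\{\beta_n,\gamma_n\}$. The least of these finitely many decrements serves as $b_n$. ∎

### 4.2. Application to Sampled Contractions

**Theorem 4.2.** *Let the space, operators and weights be deterministic and as in Theorem 3.3, with $E$ separable. Let $\zeta,\zeta_0,\zeta_1,\dots$ be independent and identically distributed. Let $f_n=\Phi(\zeta_n,\cdot)$, where $\Phi$ is measurable in its first variable and $\Phi(\zeta,\cdot):C\to C$ is $k(\zeta)$-Lipschitz. Suppose that, for some $\sigma\ge1$,*
$$\mathbb Ek(\zeta)<1,\qquad\mathbb Ek(\zeta)^\sigma<\infty,\qquad\alpha_n=O(n^{-1/\sigma}).$$

1. *If $\mathbb E\|\Phi(\zeta,x_0)\|^\sigma<\infty$, then almost surely $x_n\to q=Q\bar f(q)$ in norm, where $\bar f=\mathbb E\Phi(\zeta,\cdot)$.*
2. *If this moment is infinite and $\liminf n^{1/\sigma}\alpha_n>0$, then $\{x_n\}$ is almost surely unbounded.*

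*Proof.* We first show that independent copies $X_j$ of a real random variable $X$ with $\mathbb E|X|^\sigma<\infty$ satisfy
$$X_j\preceq\mathbb EX\quad\text{almost surely}.\tag{4.1}$$
This is a form of the classical strong law for delayed sums. Put $X_j'=X_j\mathbf 1_{\{|X_j|^\sigma\le j\}}$ and $Y_j=\alpha_j(X_j'-\mathbb EX_j')$. Almost surely $X_j=X_j'$ eventually, and $\mathbb EX_j'\to\mathbb EX$. It suffices to show that the window sums of the $Y_j$ tend to zero. For $t>\sigma$,
$$\sum_{j\ge1}\mathbb E|Y_j|^t\le\mathrm{const}\cdot\mathbb E\Big(|X|^t\sum_{j\ge\max\{1,|X|^\sigma\}}j^{-t/\sigma}\Big)<\infty.$$
If $\sigma=1$, take $t=2$; then $\sum Y_j$ converges almost surely.

If $\sigma>1$, cut $\mathbb N$ into consecutive blocks $B_i$ of mass in $(1,2]$. With $\theta=(\min\{\sigma,2\}-1)/\sigma>0$, we have $\mathbb EY_j^2=O(\alpha_jj^{-\theta})$, and hence $\sum_{j\in B_i}\mathbb EY_j^2=O(i^{-\theta})$. Let $Y_i^*$ be the largest absolute partial sum within $B_i$. For $t>\max\{\sigma,2/\theta\}$, the inequalities of Doob and Rosenthal give
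$$\sum_i\mathbb E(Y_i^*)^t\le\mathrm{const}\cdot\sum_i\Big(i^{-\theta t/2}+\sum_{j\in B_i}\mathbb E|Y_j|^t\Big)<\infty.$$
Thus $Y_i^*\to0$ almost surely. A window meets at most two blocks, so (4.1) follows.

Assume the hypothesis of part 1. Applying (4.1) to $k(\zeta_j)$ gives (F1). Let $Z_m$ consist of the first $m$ points of a dense sequence in $C$. By dominated convergence, $\mathbb E\operatorname{dist}(\Phi(\zeta,p),Z_m)\to0$. Hence (4.1) gives (F2) almost surely for all $p$ in a countable dense subset of $\Omega$, and (F1) extends it to all of $\Omega$.

The mapping $\bar f$ is a contraction of $C$, so $q$ is well defined. By (4.1), almost surely
$$\langle f_j(q)-q,x^*\rangle\preceq\langle\bar f(q)-q,x^*\rangle$$
for all $x^*$ in a countable dense subset of the separable space $E^*$. Since $\|f_j(q)-q\|$ is bounded on average, this extends to every $x^*$. Now (2.2) gives (3.14), which proves part 1.

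Under the hypotheses of part 2, the Borel–Cantelli lemmas give $\alpha_nk(\zeta_n)\to0$ and $\limsup\alpha_n\|f_n(x_0)\|=\infty$ almost surely. If $\{x_n\}$ were bounded, then $\alpha_nf_n(x_n)=x_{n+1}-(1-\alpha_n)W_nx_n$ would be bounded. So would $\alpha_nf_n(x_0)$, a contradiction. ∎

In particular, first moments suffice when $\alpha_n=O(1/n)$, and no regularity of $\{\alpha_n\}$ is needed.

### 4.3. Application to Hilbert Spaces

Let $H$ be a Hilbert space and $D\subset H$ a nonempty closed convex set. Let $A_i:H\to H$ be $\lambda_i$-inverse-strongly monotone, and let $0<\rho_i\le2\lambda_i$. Taking $M_i$ to be the normal cone of $D$ gives $T_i=P_D(I-\rho_iA_i)$. Then $\Omega$ is the set of common solutions of the variational inequalities
$$x\in D,\qquad\langle A_ix,y-x\rangle\ge0\quad\text{for all }y\in D,\ i=1,2,$$
and $Q$ is the metric projection $P_\Omega$. In this setting, compactness characterizes the bounded sets from which anchors may be chosen freely.

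**Theorem 4.3.** *Fix weights satisfying (D1) and (D2). For a nonempty bounded set $Y\subset H$, the following are equivalent.*

1. *$Y$ is relatively compact.*
2. *For all data as above with $\Omega\ne\emptyset$, all $x_0\in H$ and $p_0\in\Omega$, and all $\{u_n\}\subset Y$, the sequences*
$$x_{n+1}=\alpha_nu_n+\beta_nx_n+\gamma_n\big(\delta_nT_1x_n+(1-\delta_n)T_2x_n\big),$$
$$p_{n+1}=P_\Omega\big(\alpha_nu_n+(1-\alpha_n)p_n\big)$$
*satisfy $\|x_n-p_n\|\to0$.*

*Proof.* Statement 1 implies statement 2 by Theorem 3.3 with $f_n\equiv u_n$.

Suppose that $Y$ is not relatively compact. Choose $v_i\in Y$ with $v_i\rightharpoonup v$ and $\|v_i-v\|\ge\varepsilon>0$. Let $H_0$ be the closed span of the vectors $v_i-v$. Choose a compact positive self-adjoint operator $P$ with $\|P\|\le1$ and kernel $H_0^\perp$. Put $D=H$, $\rho_1=\rho_2=1$ and $A_1x=A_2x=P(x-v)$. Then $\Omega=v+H_0^\perp$, $\operatorname{dist}(v_i,\Omega)\ge\varepsilon$ and $A_1v_i\to0$.

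The iterates are bounded for every choice of anchors in $Y$. If $u_j=v_i$ throughout an interval $[l,n)$, then
$$\|x_n-v_i\|\le e^{-s(l,n)}\|x_l-v_i\|+(n-l)\|A_1v_i\|.$$
Take consecutive intervals whose masses tend to infinity. On each, choose $i$ so large that the last term tends to zero along the intervals. Then $\limsup\operatorname{dist}(x_n,\Omega)\ge\varepsilon$, so statement 2 fails. ∎

## References

[1] The source paper, on an iterative algorithm for common zeros of sums of inverse-strongly accretive and maximal accretive operators. Its $B$ and $A$ are our $A_1$ and $A_2$.

[2] T. Suzuki, A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings, *Proc. Amer. Math. Soc.* 135 (2007), 99–106.

[3] G. López, V. Martín-Márquez, F. Wang and H.-K. Xu, Forward-backward splitting methods for accretive operators in Banach spaces, *Abstr. Appl. Anal.* (2012).

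[4] K. Aoyama and M. Toyoda, Approximation of zeros of accretive operators in a Banach space, *Israel J. Math.* 220 (2017).

[5] K. Aoyama and M. Toyoda, Approximation of common fixed points of strongly nonexpansive sequences in a Banach space, *J. Fixed Point Theory Appl.* 21 (2019).

[6] T. Suzuki, Moudafi's viscosity approximations with Meir–Keeler contractions, *J. Math. Anal. Appl.* 325 (2007).

[7] K. Aoyama and Y. Kimura, Viscosity approximation methods with a sequence of contractions, *Cubo* 16 (2014).

[8] P. Duan and S. He, Generalized viscosity approximation methods for nonexpansive mappings, *Fixed Point Theory Appl.* (2014).

[9] H.-K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.* 66 (2002).

[10] O. A. Boikanyo and G. Moroşanu, A proximal point algorithm converging strongly for general errors, *Optim. Lett.* 4 (2010).

[11] N. Dumitru and L. Leuştean, Quantitative asymptotic regularity and $T$-asymptotic regularity for the inexact generalized Halpern iteration, arXiv:2603.17105; Rates of metastability for a generalization of the Halpern iteration, arXiv:2611.27798.

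[12] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, 1978.

[13] I.-J. Wang, E. K. P. Chong and S. R. Kulkarni, Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms, *Adv. Appl. Probab.* 28 (1996).

[14] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, *J. Math. Anal. Appl.* 75 (1980).

[15] W. Takahashi and Y. Ueda, On Reich's strong convergence theorems for resolvents of accretive operators, *J. Math. Anal. Appl.* 104 (1984).

[16] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.* 16 (2008).

[17] Ph. Bénilan, *Équations d'évolution dans un espace de Banach quelconque et applications*, Thèse, Orsay, 1972.

[18] K. Goebel and S. Reich, *Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings*, Dekker, 1984.

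[19] R. E. Bruck, Properties of fixed-point sets of nonexpansive mappings in Banach spaces, *Trans. Amer. Math. Soc.* 179 (1973).

[20] M. Edelstein, The construction of an asymptotic center with a fixed-point property, *Bull. Amer. Math. Soc.* 78 (1972).
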